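# ESTIMATING NETWORK MEMBERSHIPS WHEN SOME NODES ARE ADVERSARIAL

Claude

*Autonomous unpublished manuscript*

Consider a network on $n$ nodes drawn from the Degree Corrected Mixed Membership (DCMM) model, with degrees of order $d$. Jin, Ke and Luo estimated its memberships with mean squared error $O(\log(n)/d)$. We let an adversary inspect the network, take over $\epsilon n$ nodes and rewrite all of their edges. The goal is to estimate the memberships of all other nodes.

We show that for $C\le d\le n^{2/3}$ the minimax mean squared error is of order
$$\frac1d+\frac{\epsilon}{\sqrt d}.$$
So $n/\sqrt d$ adversarial nodes cost nothing in the rate, and this order is the largest possible. For the mean absolute error, even a constant fraction of adversarial nodes costs nothing. These rates hold as long as $\epsilon$ stays below half the guaranteed fraction of pure nodes per community. From that point on, consistent estimation is impossible.

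For $\epsilon$ below a small constant, the rates are attained in polynomial time, without knowing $\epsilon$ or $d$. The upper bound extends to severe degree heterogeneity. It needs no assumption on the mixed nodes and no gap below the leading eigenvalue.

## 1. Introduction

Mixed membership estimation is by now well understood for networks that follow the model exactly. Jin, Ke and Luo [10] proposed Mixed-SCORE, which locates a simplex in the leading eigenvectors of the adjacency matrix. When all degrees are of order $d$, their main theorem bounds the mean squared error by $C\log(n)/d$. It assumes that $d\gg\log^4(n)$, that each community has a constant fraction of pure nodes, and that the mixed nodes form finitely many tight clusters.

Later work went further in several ways. Jin and Ke [9] proved a lower bound of order $d^{-1/2}$ for the mean absolute error. Node-wise bounds with one pure node per community are in [11, 18], and [11] also removes the logarithm from the mean squared error under structural assumptions on the mixed nodes. Ke and Wang [13] found the optimal rate under severe degree heterogeneity, up to a logarithm. See [3, 8, 19] for inference, for the other parameters, and for multilayer networks.

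These results require every node to obey the model. Real networks contain nodes that do not, such as spam accounts, and the leading eigenvectors are sensitive to them. A single node linked to half of the network creates an eigenvalue of order $\sqrt n$, which exceeds the signal whenever $d\ll\sqrt n$.

Arbitrary outlier nodes have been studied in block models, where all nodes are pure [4, 6, 17]. For a fraction $\epsilon$ of outliers, the error bound of Liu and Moitra [17] has an additive term of order $\epsilon$. That term is unavoidable if the outliers are counted in the loss. It leaves open how much harm is done to the honest nodes, whose memberships are the ones of interest. Our contributions are as follows.

- **Key insight.** A method that removes suspicious nodes may also remove of order $\epsilon n$ honest ones. We show that all but $O(\epsilon n/\sqrt d+n/d)$ of these can be recovered, by averaging over many competing explanations of the data.
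- **Method and theory.** We give a polynomial-time estimator whose guarantee contains the error bounds of [10], under weaker conditions and without the logarithms, and which allows a constant fraction of outliers.
- **Optimality.** We construct an attack that forces a loss of order $\epsilon/\sqrt d$ on the honest nodes, and we find the exact breakdown point.

### 1.1. The contaminated DCMM model

Fix $K\ge2$. Node $i$ has a degree parameter $\theta_i>0$ and a Probability Mass Function (PMF) $\pi_i\in\mathbb R^K$. Let $\mathcal N_k=\{i:\pi_i=e_k\}$ be the set of pure nodes of community $k$. Put $x_i=\theta_i\pi_i$ and $X=[x_1,\dots,x_n]'$. For a symmetric nonnegative matrix $P$ with unit diagonal, let
$$\Omega=XPX'.$$
The clean adjacency matrix $A^*$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(\Omega_{ij})$ variables.

We observe an adjacency matrix $A$ such that, for an unknown set $\mathcal O$ of *outliers*,
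$$|\mathcal O|\le q,\qquad A_{ij}=A^*_{ij}\quad\text{whenever } i\notin\mathcal O\text{ and }j\notin\mathcal O. \tag{1.1}$$
The set $\mathcal O$ and all entries in its rows and columns may depend arbitrarily on $A^*$ and on the parameters. In particular, most of the observed edges of every honest node may be fake. For $1\le p\le2$, the loss of estimated PMFs $\hat\pi_1,\dots,\hat\pi_n$ is
$$\mathcal L_p=\min_\tau\frac1n\sum_{i\notin\mathcal O}\|\tau\hat\pi_i-\pi_i\|^p,$$
where $\tau$ ranges over permutations of the $K$ coordinates. The problem of [10] is the case $q=0$, $p=2$.

We assume that, for a constant $c_0\in(0,1)$,
$$\max\{\|P\|,\|P^{-1}\|,\theta_{\max}\}\le c_0^{-1},\qquad \min_k|\mathcal N_k|\ge c_0n,\qquad \min_k\sum_{i\in\mathcal N_k}\theta_i^2\ge c_0\|\theta\|^2. \tag{1.2}$$
This follows from conditions (1.3) and (1.19) of [10].

For minimax statements we use a class with comparable degrees. Fix $0<c_1\le1/(4K)$ and let $d\le c_1n/2$. The class $\mathcal P(d)$ consists of all $(X,P)$ with
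$$\max\{\|P\|,\|P^{-1}\|\}\le c_1^{-1},\qquad \min_k|\mathcal N_k|\ge c_1n,\qquad c_1\sqrt{d/n}\le\theta_i\le\sqrt{d/n}. \tag{1.3}$$
Its members satisfy (1.2) with $c_0=c_1^3$. Below, $C_0=C_0(c_0)$ is the constant of Lemma 2.1.

### 1.2. Explanations and an ideal estimator

We first ignore computation. Fix $\gamma\in(0,c_1/2)$. Call a set of nodes $F$ an *explanation* if $|F^c|\le(c_1-\gamma)n/2$ and some $(X^F,P^F)\in\mathcal P(d)$ satisfies
$$\big\|\big(A-X^FP^F(X^F)'\big)_{FF}\big\|\le C_0\sqrt d. \tag{1.4}$$
We will see that every explanation is accurate on the honest nodes it contains. The difficulty is that it may leave out many honest nodes. We therefore mix explanations, with weights that cover the nodes as evenly as possible.

- For each explanation $F$, fix one parameter satisfying (1.4), with memberships $\pi_i^F$. Pick a reference explanation $F_0$, and label the communities of each $F$ so as to minimize $\sum_{i\in F\cap F_0}\|\pi_i^F-\pi_i^{F_0}\|^2$.
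- For a probability vector $(\lambda_F)$, let $w_i=\sum_{F\ni i}\lambda_F$. Choose $(\lambda_F)$ to maximize $\sum_{i=1}^n\log(w_i+1/n)$.
- Output $\hat\pi_i=w_i^{-1}\sum_{F\ni i}\lambda_F\pi_i^F$.

Here and below, an estimate that is undefined is replaced by the uniform PMF.

**Theorem 1.1 (Ideal estimator).** *There is a constant $C=C(K,c_1,\gamma)$ such that, if $(X,P)\in\mathcal P(d)$, $d\ge C$ and $q\le(c_1/2-\gamma)n$, then the ideal estimator satisfies $\mathcal L_1\le C/\sqrt d$ with probability at least $1-Cn^{-4}$.*

### 1.3. The Filter-Hunt-Rescue algorithm

We now turn this idea into a polynomial-time method, which we call Filter-Hunt-Rescue (FHR). Its inputs are $A$, $K$, $c_0$, a noise level $\sigma$, and an upper bound $\vartheta$ for $\theta_{\max}$. Eigenvalues are ordered by decreasing magnitude.

**Filter step.** Start from $S=\{1,\dots,n\}$. While $|\lambda_{K+1}(A_{SS})|>7\sigma$, let $\Xi$ hold the first $K+1$ orthonormal eigenvectors of $A_{SS}$, and delete one node from $S$, choosing $i$ with probability $\|\Xi'e_i\|^2/(K+1)$. Run this procedure $n$ times independently and keep the largest output $S$. Let $R=S^c$, and let $\hat\Omega$ be the rank-$K$ spectral truncation of $A_{SS}$.

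**Vertices Hunting step.** Consider each $K$-tuple $I$ of nodes of $S$ such that $\hat\Omega_{II}$ is invertible and has a positive diagonal. With $D=\mathrm{diag}(\hat\Omega_{II})^{1/2}$, put
$$P^I=D^{-1}\hat\Omega_{II}D^{-1},\qquad x_j^I=D\,\hat\Omega_{II}^{-1}\hat\Omega_{Ij},\quad j\in S.$$
Discard $I$ if $\|P^I\|>2/c_0$. Otherwise, its score is the smallest $t\ge0$ such that:

- (a) all entries of $P^I$ are at least $-t$;
- (b) for at least $(1-c_0/4)n$ nodes $j$, all entries of $x_j^I$ are at least $-t\|x_j^I\|$;
- (c) for each $k$, at least $c_0n/2$ nodes $j$ have $x_j^I\neq0$ and $\big\|x_j^I/\|x_j^I\|-e_k\big\|\le t$.

Take a tuple of smallest score, and set $\hat P=P^I$ and $\hat x_j=x_j^I$ for $j\in S$.

**Rescue step.** Let $T=\{j\in S:\|\hat x_j\|\le4\vartheta\}$, and let $\hat X_T$ have rows $\hat x_j'$, $j\in T$. An explanation now selects some deleted nodes ($a_i=1$), distrusts some nodes of $T$ ($b_j=1$), and regresses each selected row on the trusted columns. Formally, introduce variables $a_i$ and $z_i\in\mathbb R^K$ for $i\in R$, and $b_j$ for $j\in T$. Define the residual matrix
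$$M_{ij}=a_i(1-b_j)(A_{ij}-z_i'\hat x_j),\qquad i\in R,\ j\in T,$$
and the constraints
$$a_i^2=a_i,\qquad b_j^2=b_j,\qquad M\hat X_T=0, \tag{1.5}$$
$$\sum_{j\in T}b_j\|\hat x_j\|^2\le\frac{c_0}{16}\|\hat X_T\|_F^2,\qquad \|z_i\|^2\le n. \tag{1.6}$$

Mixtures of explanations are relaxed as follows.

**Definition 1.1.** A linear functional $\tilde{\mathbb E}$ on polynomials in $(a,b,z)$ of degree at most 6 is *feasible* if $\tilde{\mathbb E}1=1$, if $\tilde{\mathbb E}[M'M]\preceq4\sigma^2I$, and if, for all polynomials $f$ for which the total degree is at most 6:

- $\tilde{\mathbb E}[f^2]\ge0$;
- $\tilde{\mathbb E}[fg]=0$ for each equation $g=0$ in (1.5);
- $\tilde{\mathbb E}[f^2g]\ge0$ for each inequality $g\ge0$ in (1.6).

The feasible functionals form a nonempty compact convex set, described by semidefinite constraints of polynomial size. Write $w_i=\tilde{\mathbb E}a_i\in[0,1]$ and $\beta=\sum_{j\in T}\tilde{\mathbb E}b_j\ge0$. Over this set, maximize the concave function
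$$\sum_{i\in R}\log(w_i+1/n)-\beta. \tag{1.7}$$
For $i\in R$, set $\hat z_i=\tilde{\mathbb E}[a_iz_i]/w_i$ (zero if $w_i=0$) and $\hat x_i=\hat P^{-1}\hat z_i$.

**Membership Reconstruction step.** For every node, output $\hat\pi_i=(\hat x_i)_+/\|(\hat x_i)_+\|_1$.

For fixed $K$, all steps take polynomial time. As usual, we treat eigendecompositions and the solution of the convex program as exact.

### 1.4. Main results

Define
$$\sigma_n^2=\min\{n\theta_{\max}^2,\ \theta_{\max}\|\theta\|_1+\log(n)\},\qquad \alpha_n=\frac{\sigma_n}{\sqrt n\,\theta_{\min}\|\theta\|},\qquad \epsilon_n=\frac{q\,\theta_{\max}^2}{\|\theta\|^2}.$$
On $\mathcal P(d)$ we have $\sigma_n^2\asymp d$, $\alpha_n\asymp d^{-1/2}$ and $\epsilon_n\asymp q/n$. The tuning parameters only need to have the right order: for a constant $\kappa$,
$$C_0\sigma_n\le\sigma\le\kappa\sigma_n,\qquad\theta_{\max}\le\vartheta\le\kappa\theta_{\max}. \tag{1.8}$$
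On $\mathcal P(d)$ they can be chosen from the data. Solve the linear program
$$\hat d=\frac1n\min\Big\{\sum_{i,j}A_{ij}(1-u_i-u_j)_+:\ u\in[0,1]^n,\ \sum_iu_i\le\frac{c_0n}{10}\Big\}, \tag{1.9}$$
and take $\sigma=C_1\hat d^{1/2}$ and $\vartheta=C_1(\hat d/n)^{1/2}$, for a large enough constant $C_1=C_1(c_1)$.

**Theorem 1.2.** *Suppose (1.1), (1.2) and (1.8) hold. There are constants $c,C>0$, depending only on $(K,c_0,\kappa)$, such that if $\alpha_n+\epsilon_n\le c$, then with probability at least $1-Cn^{-4}$, for all $p\in[1,2]$:*

- *FHR satisfies $\mathcal L_p\le C(\alpha_n^p+\epsilon_n\alpha_n)$;*
- *if $(X,P)\in\mathcal P(d)$, then the choice based on (1.9) satisfies (1.8) for a suitable $\kappa=\kappa(c_1)$, and with this choice*
$$\mathcal L_p\le C\Big(d^{-p/2}+\frac{q}{n\sqrt d}\Big).$$

**Remark.** Theorems 1.2–1.3 of [10] give $\mathcal L_2\le C\,err_n^2$ for $q=0$. Under their conditions, $\theta_{\max}\|\theta\|_1\gg\log(n)$ and $\alpha_n\asymp err_n/\log(n)\to0$. Theorem 1.2 therefore gives $\mathcal L_2\le C\,err_n^2/\log^2(n)$, and this persists as long as $\epsilon_n=O(\alpha_n)$. We do not use their conditions (1.21)–(1.24) or the irreducibility of $P$. Their condition (1.20) is relaxed to $\alpha_n\le c$, which allows bounded degrees. In their setting the filter deletes nothing (Lemmas 2.1–2.2), so it can be skipped and $(\sigma,\vartheta)$ are not needed.

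We turn to optimality. Let $\mathcal R_p=\inf\sup\mathbb E\mathcal L_p$, where the infimum is over all estimators, and the supremum is over $\mathcal P(d)$ and all adversaries obeying (1.1). Write $\epsilon=q/n$.

**Theorem 1.3.** *There are constants $c,C>0$, depending only on $(K,c_1)$, such that for $C\le d\le c_1n/2$ and $p\in[1,2]$:*

- *$\mathcal R_p\ge c\,d^{-p/2}$ for every $q\ge0$;*
- *$\mathcal R_p\ge c\,\epsilon/\sqrt d$ if $Cd\le q\le c_1n/2$;*
- *$\mathcal R_p\ge c$ if $q\ge c_1n/2$.*

**Corollary 1.1.** *Fix $\gamma>0$, and let $C\le d\le c_1n/2$ and $\epsilon\le c_1/2-\gamma$. If $d\le n^{2/3}$, or $q\ge Cd$, or $p=1$, then*
$$\mathcal R_p\asymp d^{-p/2}+\epsilon\,d^{-1/2}.$$

*Proof.* For the upper bound, use Theorem 1.2 when $\epsilon$ is below a small constant. Otherwise use Theorem 1.1 and $\mathcal L_p\le\sqrt2\,\mathcal L_1$. The exceptional events contribute $O(n^{-4})$. The lower bound is Theorem 1.3, once we note that $\epsilon d^{-1/2}\le Cd^{-p/2}$ if $p=1$, or if $q<Cd$ and $d\le n^{2/3}$. ∎

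**Remark.** The proof of the second bound in Theorem 1.3 uses only pure nodes with equal degree parameters, and a set $\mathcal O$ independent of $A^*$. So the term $\epsilon/\sqrt d$ is already present in the stochastic block model.

### 1.5. Summary

The rate of [10] survives a large amount of adversarial contamination, and Corollary 1.1 says exactly how much. The filter and the vertex search alone give a mean squared error bound of order $1/d+\epsilon$. The rescue step gains the remaining factor $\sqrt d$ in the second term. The logarithm in (1.7) ensures that few honest nodes receive a small weight, and the penalty $\beta$ makes the method adapt to the unknown $q$.

### 1.6. Content and notations

Section 2 proves Theorems 1.1–1.2 and Section 3 proves Theorem 1.3. Section 4 discusses related ideas and open questions. The lemmas are proved in Section 5.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $y_+$ for the entry-wise positive part. Sets in subscripts select rows and columns. The constants $c$, $C$ and those in $O(\cdot)$ depend only on the constants in the statement being proved.

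## 2. Proof of Theorems 1.1–1.2

Write $\alpha=\alpha_n$, and assume throughout that it is below a sufficiently small constant. Since $\sigma_n\ge\|\theta\|\ge\sqrt n\,\theta_{\min}$,
$$\frac{c_0}{\sqrt n}\le\frac1{\|\theta\|}\le\frac{\sigma_n}{\|\theta\|^2}\le\alpha. \tag{2.1}$$
For $y\in\mathbb R^K$ we have $\|y_+-x_i\|\le\|y-x_i\|$ and $\|x_i\|_1=\theta_i$. Hence
$$\big\|\,y_+/\|y_+\|_1-\pi_i\big\|\le C\min\{1,\ \|y-x_i\|/\theta_i\}. \tag{2.2}$$

### 2.1. Spectral analysis

The randomness of the network enters only through the following lemma.

**Lemma 2.1.** *There is a constant $C_0=C_0(c_0)$ such that, with probability at least $1-Cn^{-4}$, some set $J$ with $|J|\le\theta_{\max}^{-2}$ satisfies $\|(A^*-\Omega)_{J^cJ^c}\|\le C_0\sigma_n$. If $\theta_{\max}\|\theta\|_1\ge\log(n)$, we can take $J=\emptyset$.*

We work on this event. Let $\mathcal B=\mathcal O\cup J$ be the set of bad nodes, let $G=\mathcal B^c$, and put $\delta=|\mathcal B|\theta_{\max}^2/\|\theta\|^2$. By (1.1) and (2.1),
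$$\|(A-\Omega)_{GG}\|\le C_0\sigma_n,\qquad |J|\le n\alpha^2,\qquad |\mathcal B|/n\le\delta\le\epsilon_n+\alpha^2. \tag{2.3}$$

**Lemma 2.2.** *Under the conditions of Theorem 1.2, $|R|\le8(K+1)|\mathcal B|$ with probability at least $1-2^{-n}$ over the randomness of the filter.*

In all statements about FHR we assume the conditions of Theorem 1.2 and this bound on $|R|$.

The next lemma is deterministic. It makes no assumption on the rows of $\hat\Omega$ outside $H$, which matters because outliers that survive the filter may dominate the eigenvectors.

**Lemma 2.3.** *Let $H\subset S$ be any sets of nodes with $X_H'X_H\succeq c\|\theta\|^2I$. Let $\hat\Omega$ be any symmetric $S\times S$ matrix of rank at most $K$ with $\|\hat\Omega_{HH}-\Omega_{HH}\|\le C\sigma_n$. Then $\hat\Omega=\bar X\bar P\bar X'$, where $\bar X$ has $K$ linearly independent columns and*
$$\bar P=P+O(\alpha),\qquad \|\bar X_H-X_H\|_F=O(\sigma_n/\|\theta\|). \tag{2.4}$$
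*In particular, the rows of $\bar X$ satisfy*
$$\sum_{j\in H}\|\bar x_j-x_j\|^2/\theta_j^2=O(n\alpha^2). \tag{2.5}$$

For FHR we take $H=S\cap G$. Then $|H^c|\le C\delta n$ and $\sum_{j\notin H}\theta_j^2\le C\delta\|\theta\|^2$, so the pure nodes give $X_H'X_H\succeq(c_0/2)\|\theta\|^2I$. The stopping rule and (2.3) give $\|\hat\Omega_{HH}-\Omega_{HH}\|\le8\sigma$. So Lemma 2.3 applies.

### 2.2. Analysis of the Vertices Hunting step

Call a vector $y\ne0$ *nearly nonnegative* if all its entries are at least $-C\alpha\|y\|$, and *near axis $k$* if $y/\|y\|=e_k+O(\alpha)$.

**Lemma 2.4.** *Let $Q$ be symmetric with unit diagonal, bounded norm, and entries at least $-C\alpha$. Let $N\in\mathbb R^{K,K}$ satisfy $N'QN=P+O(\alpha)$. Suppose that for each $k$:*

*(i) there is a vector $y$ near axis $k$ with $Ny$ nearly nonnegative;*

*(ii) there is a nearly nonnegative vector $y$ with $Ny$ near axis $k$.*

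*Then $N$ is within $O(\alpha)$ of a permutation matrix.*

**Lemma 2.5.** *After the chosen tuple is reordered, $\hat P=P+O(\alpha)$ and $\hat x_j=N\bar x_j$ for all $j\in S$, where $N=I_K+O(\alpha)$.*

### 2.3. Analysis of the Rescue step

Let $R_0=R\cap G$, $T_0=T\cap G$ and $T_1=T\cap\mathcal B$. For $i\in R_0$, let $z_i^*$ minimize $\sum_{j\in T_0}(A_{ij}-z'\hat x_j)^2$. This is the estimate we would use if $\mathcal B$ were known. Let $W$ be the $R_0\times T_0$ matrix of residuals $A_{ij}-(z_i^*)'\hat x_j$, so that $W\hat X_{T_0}=0$.

**Lemma 2.6.** *We have $\|W\|\le2\sigma$ and*
$$\hat X_{T_0}'\hat X_{T_0}\succeq\frac{c_0}4\|\theta\|^2I,\qquad\|\hat X_T\|_F^2\le2\|\theta\|^2, \tag{2.6}$$
$$\sum_{i\in R_0}\|\hat P^{-1}z_i^*-x_i\|^2/\theta_i^2\le Cn\alpha^2. \tag{2.7}$$
*Moreover, let $\tilde{\mathbb E}^*$ be evaluation at the point with $a_i=1\{i\in R_0\}$, $b_j=1\{j\in T_1\}$, $z_i=z_i^*$ on $R_0$, and $z_i=0$ elsewhere. Then $\tilde{\mathbb E}^*$ is feasible.*

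The next two lemmas are the core of the proof. Every feasible functional is accurate on the honest nodes that it weights, and the maximizer of (1.7) gives most honest nodes enough weight.

**Lemma 2.7.** *Every feasible $\tilde{\mathbb E}$ satisfies*
$$\sum_{i\in R_0}w_i\|\hat z_i-z_i^*\|^2\le C\,\frac{\sigma^2\vartheta^2}{\|\theta\|^4}\,(\beta+|\mathcal B|).$$

**Lemma 2.8.** *A maximizer of (1.7) satisfies*
$$\sum_{i\in R_0}\frac1{w_i+1/n}+\beta\le|R|+|\mathcal B|.$$

### 2.4. Proof of Theorem 1.2

The honest nodes lie in $J\cup H\cup R_0$. By (2.3), the nodes of $J$ contribute at most $2\alpha^2$ to $\mathcal L_p$. By Lemma 2.5, (2.2) and (2.5),
$$\sum_{j\in H}\|\hat\pi_j-\pi_j\|^2\le Cn\alpha^2.$$
By Jensen's inequality, the nodes of $H$ contribute at most $C\alpha^p$.

For $i\in R_0$, put $\eta_i=\min\{1,\|\hat z_i-z_i^*\|/\theta_{\min}\}$. By (2.2),
$$\|\hat\pi_i-\pi_i\|\le C\|\hat P^{-1}z_i^*-x_i\|/\theta_i+C\eta_i.$$
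The first term contributes at most $C\alpha^p$, by (2.7). Since $\eta_i^p\le\eta_i$, it remains to bound $\sum_{R_0}\eta_i$.

Let $\mu=n\theta_{\max}^2/\|\theta\|^2\ge1$. By Lemmas 2.2 and 2.8, both $\beta$ and $\sum_{R_0}(w_i+1/n)^{-1}$ are at most $C|\mathcal B|$. Lemma 2.7 and (2.1) then give
$$\sum_{i\in R_0}(w_i+1/n)\eta_i^2\le C|\mathcal B|\Big(\frac{\sigma_n^2\theta_{\max}^2}{\theta_{\min}^2\|\theta\|^4}+\frac1n\Big)\le C|\mathcal B|\,\mu\alpha^2.$$
By the Cauchy–Schwarz inequality and $|\mathcal B|\mu=n\delta$,
$$\sum_{i\in R_0}\eta_i\le C|\mathcal B|\sqrt\mu\,\alpha\le Cn\delta\alpha\le Cn(\epsilon_n\alpha+\alpha^3).$$
This proves the first claim.

Given (2.3), this argument holds for any $(\sigma,\vartheta)$ satisfying (1.8), including values computed from $A$. For the second claim it thus suffices to show that $\hat d\asymp d$. Taking $u$ to be the indicator of $\mathcal B$ in (1.9) gives $\hat d\le\|A_{GG}\|\le Cd$. For any admissible $u$, the set $F=\{i\in\mathcal N_1\cap G:u_i\le1/4\}$ has at least $c_0n/2$ nodes. By (2.3),
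$$\sum_{i,j}A_{ij}(1-u_i-u_j)_+\ge\tfrac12\big(|F|^2\theta_{\min}^2-|F|\,C_0\sigma_n\big)\ge c\,nd,$$
because $d$ exceeds a large constant. ∎

### 2.5. Proof of Theorem 1.1

Here $\alpha\asymp d^{-1/2}$ and $\sigma_n\le\sqrt d$. By (2.3), $G$ is an explanation when $d$ is large, and the true parameter satisfies (1.4) on $G$.

*Any two explanations agree on their overlap.* Let $F_1,F_2$ be explanations, with any parameters $(X^{(1)},P^{(1)})$ and $(X^{(2)},P^{(2)})$ that satisfy (1.4). We claim that for some permutation $\tau$,
$$\sum_{i\in F_1\cap F_2}\|\tau\pi_i^{(2)}-\pi_i^{(1)}\|^2\le Cn/d. \tag{2.8}$$
The set $H=F_1\cap F_2$ misses at most $(c_1-\gamma)n$ nodes. So it contains at least $\gamma n$ pure nodes of each community, for each of the two parameters. Apply Lemma 2.3 with the first parameter in the role of $(X,P)$ and with $\hat\Omega=X^{(2)}P^{(2)}(X^{(2)})'$. The matrices $\bar X$ and $X^{(2)}$ have the same column space. Hence $x_j^{(2)}=N\bar x_j$ for a matrix $N$ with $N'P^{(2)}N=\bar P$.

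By (2.5), all but $\gamma n/2$ nodes of $H$ satisfy $\bar x_j=x_j^{(1)}+O(\alpha\theta_j^{(1)})$. Among these, the pure nodes of the first parameter verify condition (i) of Lemma 2.4, and those of the second verify (ii). So $N$ is within $O(\alpha)$ of a permutation matrix, and (2.8) follows from (2.2) and (2.5).

*The labels are consistent.* Label the true communities so that (2.8) holds for $(G,F_0)$ with the identity permutation. Let $F$ be any explanation, and let $\tau$ be the permutation in (2.8) for $(G,F)$. By the choice of labels for $F$ and the triangle inequality,
$$\sum_{i\in G\cap F\cap F_0}\|\tau\pi_i-\pi_i\|^2\le Cn/d.$$
If $\tau$ were not the identity, it would move at least $2c_1n$ pure nodes. At least $c_1n/2$ of them lie in $G\cap F\cap F_0$, which is impossible for large $d$. So $\tau$ is the identity for every $F$, and Jensen's inequality gives
$$\sum_{i\in G}w_i\|\hat\pi_i-\pi_i\|^2\le Cn/d.$$

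*The honest nodes are covered.* At the maximizer, the derivative of the objective toward the point mass at $G$ is nonpositive. This says that
$$\sum_{i\in G}\frac1{w_i+1/n}\le\sum_{i=1}^n\frac{w_i}{w_i+1/n}\le n.$$
By Cauchy–Schwarz, $\sum_{i\in G}\|\hat\pi_i-\pi_i\|\le\sqrt{n(Cn/d+2)}\le Cn/\sqrt d$. The nodes of $J$ add at most $Cn/d$. ∎

## 3. Proof of Theorem 1.3

The third claim implies the first when $q\ge c_1n/2$, so for the first two claims we may assume $q\le c_1n/2\le n/(8K)$. For these we fix any $P$ allowed by (1.3) and take $\theta_i=\sqrt{d/n}$ for all $i$. All edge probabilities are then at most $1/2$. Both constructions have known sets $V_k\subset\mathcal N_k$ with $|V_k|\ge n/(2K)$. Let $V_0=\bigcup_kV_k$.

We first remove the minimum over $\tau$ from the loss. For every vector $y$ and all $k\ne l$,
$$\|y-e_k\|^p+\|y-e_l\|^p\ge1. \tag{3.1}$$
Let $\tau_0$ minimize $\ell(\tau)=n^{-1}\sum_{j\in V_0}\|\tau\hat\pi_j-\pi_j\|^p$. For $\tau\neq\tau_0$, (3.1) gives $\ell(\tau)+\ell(\tau_0)\ge1/K$, so $\ell(\tau)\ge1/(2K)$. Dropping the outliers lowers this by at most $2q/n\le1/(4K)$. Since losses are at most 2, $\mathcal L_p$ is at least $1/(8K)$ times the loss of the estimator $\tau_0\hat\pi_i$ with no relabeling. It suffices to bound that loss from below.

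### 3.1. The term $d^{-p/2}$

This is the usual argument; see [9] for $d\ge\log^2(n)$. Use no outliers. Give $\lfloor n/4\rfloor$ nodes the memberships
$$\frac1K\mathbf 1\pm\frac{e_1-e_2}{2K\sqrt d}$$
with unknown signs, and split the other nodes evenly into $V_1,\dots,V_K$. Flipping the sign of node $i$ changes each $\Omega_{ij}$ by a relative amount of at most $2/\sqrt d$. The Kullback–Leibler divergence between the two laws is thus at most $(8/d)\sum_j\Omega_{ij}\le8/c_1$.

By Assouad's lemma [21, Theorem 2.12], any estimator of the signs then gets a constant fraction of them wrong in expectation, for some choice of signs. Round each estimated PMF to the nearer of its two possible values. A wrong sign implies an error of at least $c/\sqrt d$, and the claim follows.

### 3.2. The term $\epsilon/\sqrt d$

We construct one random network that arises in $2r$ different scenarios. Put
$$s=\Big\lfloor\frac q{2K}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_1s}{4d}\Big\rfloor,\qquad r=\Big\lfloor\sqrt{\frac{q}{2m}}\Big\rfloor.$$
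Since $q\ge Cd$, we have $m\asymp q/d$ and $r\asymp\sqrt d$. Take disjoint groups $D_{gh}$, $1\le g,h\le r$, of $m$ nodes each. Their union $D$ has at most $q/2$ nodes. Split the other nodes evenly into $V_1,\dots,V_K$.

*Construction.* Draw independent sets $U^{(1)}_1,\dots,U^{(1)}_r,U^{(2)}_1,\dots,U^{(2)}_r$. Each is a union over $k$ of independent uniform $s$-subsets of $V_k$.

For each $(g,h)$ and each $l\in\{1,2\}$, independently draw a $D_{gh}\times V_0$ matrix with independent entries, distributed as Bernoulli$(dP_{lk}/n)$ in the columns $V_k$. Call the matrix *light* if it has at most $s$ ones. The expected number of ones is at most $md/c_1\le s/4$, so it is light with probability at least $3/4$.

Next we relocate the nonzero columns of this matrix. Let $U=U^{(1)}_h$ if $l=1$, and $U=U^{(2)}_g$ if $l=2$. For each $k$, move the nonzero columns in $V_k$ by a uniformly random injection, into $U\cap V_k$ if the matrix is light and into $V_k$ otherwise. Set the remaining columns to zero, and call the result $Y^{(l)}_{gh}$. Two properties follow.

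- A uniform injection into a uniform $s$-subset of $V_k$ is a uniform injection into $V_k$. As the columns in $V_k$ are exchangeable, $Y^{(l)}_{gh}$ has exactly the law of the matrix before relocation.
- For fixed $g$, the matrices $Y^{(1)}_{g1},\dots,Y^{(1)}_{gr}$ use different sets $U$, so they are independent. For fixed $h$, the same holds for $Y^{(2)}_{1h},\dots,Y^{(2)}_{rh}$.

On $D_{gh}\times V_0$, let $A$ be the entry-wise maximum of $Y^{(1)}_{gh}$ and $Y^{(2)}_{gh}$. Independently, draw the edges within $V_0$ from the model, and the edges within $D$ with probability $d/n$.

*Scenarios.* In scenario $(1,g)$, all nodes of $D$ are pure in community 1. The clean matrix $A^*$ agrees with $A$ within $V_0$ and within $D$. It equals $Y^{(1)}_{gh}$ on $D_{gh}\times V_0$ for $1\le h\le r$, and is drawn afresh elsewhere. By the two properties above and $P_{11}=1$, it has exactly the DCMM law.

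The outliers are the nodes of $U^{(2)}_g$, together with all of $D$ except the groups $D_{gh}$, $1\le h\le r$, for which $Y^{(2)}_{gh}$ is light. There are at most $Ks+q/2\le q$ of them. A light $Y^{(2)}_{gh}$ vanishes outside the columns $U^{(2)}_g$, so (1.1) holds.

Scenario $(2,h)$ is symmetric. All nodes of $D$ are pure in community 2, and the clean edges on $D_{gh}\times V_0$, $1\le g\le r$, are $Y^{(2)}_{gh}$. The outliers are $U^{(1)}_h$ and all of $D$ except those groups $D_{gh}$ for which $Y^{(1)}_{gh}$ is light.

*Loss.* The estimator sees the same $A$ in all scenarios. With probability at least $1/2$, both matrices of a given group $D_{gh}$ are light. Its nodes are then honest with membership $e_1$ in scenario $(1,g)$, and honest with membership $e_2$ in scenario $(2,h)$. By (3.1), the risks of the $2r$ scenarios sum to at least $r^2m/(2n)$. One of them is therefore at least
$$\frac{rm}{4n}\ge\frac{c\,q}{n\sqrt d}.$$

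### 3.3. The breakdown point

Take disjoint sets $D_1,D_2$ of $\lceil c_1n/2\rceil\le q$ nodes each, and split the other nodes evenly into $D_3,V_2,\dots,V_K$. Let $v=(e_1+e_2)/\sqrt2$. Put $y_i=e_1$ on $D_1$, $y_i=v$ on $D_2\cup D_3$, and $y_i=e_k$ on $V_k$. Let $A$ have independent edges with probabilities $d\,y_i'y_j/(4n)$. This law arises in two ways.

- The true position of $D_2$ is $e_1$, and the adversary redraws the edges of $D_2$. The communities correspond to $e_1,\dots,e_K$, with $P=I_K$. The nodes of $D_3$ have membership $(e_1+e_2)/2$.
- The true position of $D_1$ is $v$, and the adversary redraws the edges of $D_1$. The communities correspond to $v,e_2,\dots,e_K$, and $P$ is their Gram matrix. The nodes of $D_3$ are pure.

Both parameters belong to $\mathcal P(d)$. The nodes of $D_3$ are honest in both cases, and their memberships have norms $1/\sqrt2$ and $1$, whatever the labeling. The two risks thus sum to at least $c|D_3|/n\ge c$. ∎

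## 4. Discussion

The geometry behind our vertex search is that of [10]: pure nodes span a simplex, and the unit diagonal of $P$ fixes the scale of its vertices. We search in a way that is invariant under linear changes of coordinates, because with outliers the first eigenvector is no longer a safe denominator.

Several tools come from robust statistics. Spectral filtering goes back to [5], and deleting nodes at random according to a leading eigenvector was used in [1] for Erdős–Rényi graphs. Lemma 2.2 adapts this to an unknown signal of rank $K$. Definition 1.1 is a sum-of-squares relaxation in the manner of [7, 14]. Spreading such a functional over the data so that it covers the inliers is an idea from list-decodable regression [12, 20]. The inequality in Lemma 2.8 is the gradient condition familiar from mixture likelihoods [16]. To our knowledge, the rate $\epsilon/\sqrt d$ for the honest nodes, the rescue step that attains it, and the attack of Section 3.2 are new.

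Three questions remain open.

- We prove optimality only for comparable degrees, fixed $K$ and well-conditioned $P$. For $q=0$, the results of [11, 13] allow growing $K$, nearly singular $P$ and a single pure node per community, and under severe heterogeneity the rate of [13] can be better than ours. We do not know the sharp rate under contamination in those settings.
- For $p=2$, our bounds do not match when $n/\sqrt d\ll q\ll d$. This range is empty unless $d\gg n^{2/3}$.
- FHR handles $\epsilon$ up to a small constant, and the rest of the range up to $c_1/2$ uses exhaustive search. The convex program is also large, and we make no claim about its practical speed. A faster method with the same guarantee would be of interest.

## 5. Appendix

### 5.1. Proof of Lemma 2.1

The diagonal of $\Omega$ has norm $O(1)$, and $\sigma_n\ge1$ by (2.1). So it suffices to bound $A^*-\mathbb EA^*$. We use two published results.

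- [2, Corollary 3.12 and Remark 3.13]. Let $Z$ be symmetric with independent centered entries bounded by 1, and let $v=\max_i\sum_j\mathbb EZ_{ij}^2$. Then $\mathbb P(\|Z\|\ge C\sqrt v+t)\le ne^{-t^2/C}$ for all $t\ge0$.
- [15, Theorem 1.1]. Let $d_0=n\max_{i\ne j}\Omega_{ij}$. With probability at least $1-n^{-4}$, the following holds. If $\tilde A$ is obtained from $A^*$ by deleting the edges at any set of at most $10n/d_0$ nodes, and $\tilde A$ has maximum degree $d_1$, then $\|\tilde A-\mathbb EA^*\|\le C(\sqrt{d_0}+\sqrt{d_1})$.

Suppose first that $\theta_{\max}\|\theta\|_1+\log(n)\le2n\theta_{\max}^2$, which holds if $\theta_{\max}\|\theta\|_1\ge\log(n)$. Since $v\le\theta_{\max}\|\theta\|_1/c_0$, the first result gives the claim with $J=\emptyset$.

Otherwise $\sigma_n^2=n\theta_{\max}^2$. Let $d_+=\sigma_n^2/c_0\ge d_0$, and let $J$ consist of the $\lfloor n/d_+\rfloor$ nodes of highest degree in $A^*$. If a node outside $J$ has degree above $12d_+$, then some set of $j=|J|+1$ nodes meets more than $6d_+j$ edges. For a fixed set, the expected number of such edges is at most $d_+j$, so Chernoff's inequality bounds the probability by $2^{-6d_+j}\le2^{-6n}$. There are at most $2^n$ sets. Hence $d_1\le12d_+$ with probability at least $1-2^{-5n}$, and the second result applies. ∎

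### 5.2. Proof of Lemma 2.2

Consider a step of the filter, so that $\lambda=|\lambda_{K+1}(A_{SS})|>7\sigma$. Let $H=S\cap G$ and $B=S\cap\mathcal B$. We claim that $\|\Xi_B\|>1/2$.

Suppose not. Then all $K+1$ singular values of $\Xi_H$ lie in $[\sqrt3/2,1]$. Write $A_{SS}=\Xi\Lambda\Xi'+E$, where $E\Xi=0$ and $\|E\|\le\lambda$. Since $\Omega$ has rank $K$, there is a unit vector $y\in\mathbb R^{K+1}$ with $\Omega_{HH}\Xi_Hy=0$. By (2.3), $\|A_{HH}\Xi_Hy\|\le\sigma$.

On the other hand, $E_{HH}\Xi_H=-E_{HB}\Xi_B$, so
$$\|A_{HH}\Xi_Hy\|=\|\Xi_H\Lambda\Xi_H'\Xi_Hy-E_{HB}\Xi_By\|\ge\big[(3/4)^{3/2}-1/2\big]\lambda>\lambda/7.$$
This is a contradiction.

Each step therefore deletes a bad node with conditional probability at least $1/(4K+4)$. The expected number of steps in one run is at most $4(K+1)|\mathcal B|$. By Markov's inequality, each of the $n$ runs deletes at most $8(K+1)|\mathcal B|$ nodes with probability at least $1/2$. ∎

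### 5.3. Proof of Lemma 2.3

Let $\Delta=\hat\Omega_{HH}-\Omega_{HH}$ and $Y=X_H(X_H'X_H)^{-1}$, so that $\|Y\|\le C/\|\theta\|$. Put
$$\bar P=Y'\hat\Omega_{HH}Y=P+Y'\Delta Y.$$
Then $\|\bar P-P\|\le C\sigma_n/\|\theta\|^2\le C\alpha$, so $\bar P$ has a bounded inverse. Define $\bar X=\hat\Omega_{SH}Y\bar P^{-1}$.

Write $\hat\Omega=\Xi\Lambda\Xi'$, where $\Xi$ has $K$ orthonormal columns, and let $L=\Xi_H'Y$. Since $\bar P=L'\Lambda L$ is invertible, so are $L$ and $\Lambda$. Hence $\bar X=\Xi(L')^{-1}$ and $\bar X\bar P\bar X'=\hat\Omega$. Finally,
$$\bar X_H-X_H=\big[X_H(P-\bar P)+\Delta Y\big]\bar P^{-1}.$$
This matrix has $K$ columns and norm $O(\sigma_n/\|\theta\|)$, which gives (2.4). Dividing by $\theta_{\min}$ gives (2.5). ∎

### 5.4. Proof of Lemma 2.4

Let $y_k=e_k+O(\alpha)$ be the vectors in (i), scaled to unit norm, and let $u_k=Ny_k$. Then $u_k'Qu_k=1+O(\alpha)$. Also $u_k=(u_k)_++O(\alpha\|u_k\|)$, so the assumptions on $Q$ give $u_k'Qu_k\ge(1-C\alpha)\|u_k\|^2$. Thus $\|u_k\|\le2$. Since $N=[u_1,\dots,u_K](I_K+O(\alpha))$, the matrix $N$ is bounded and its entries are at least $-C\alpha$.

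The inverse $L=N^{-1}=(N'QN)^{-1}N'Q$ is bounded as well. For the vector $y$ in (ii), $Le_k=y/\|Ny\|+O(\alpha)$. So the entries of $L$ are also at least $-C\alpha$. Consequently
$$L_+N_+=I_K+O(\alpha),\qquad|\det L_+|\ge c.$$
Some term in the expansion of $\det L_+$ is bounded away from zero. After permuting the rows of $N$, we may thus assume that $L_+(k,k)\ge c$ for all $k$. For $k\ne l$,
$$c\,N_+(k,l)\le(L_+N_+)(k,l)\le C\alpha.$$
So $N$ is diagonal up to $O(\alpha)$. The diagonal of $N'QN$ gives $N(k,k)^2=1+O(\alpha)$. As $N(k,k)\ge-C\alpha$, we conclude that $N(k,k)=1+O(\alpha)$. ∎

### 5.5. Proof of Lemma 2.5

Since $\hat\Omega=\bar X\bar P\bar X'$, every tuple $I$ considered by the algorithm satisfies
$$x_j^I=N^I\bar x_j,\qquad (N^I)'P^IN^I=\bar P,\qquad\text{where }N^I=D(\bar X_I')^{-1}. \tag{5.1}$$
Call a node $j$ *accurate* if $j\in H$ and $\|\bar x_j-x_j\|\le C_2\alpha\theta_j$. By (2.5) and $|H^c|\le C\delta n$, we can fix $C_2$ so that at most $c_0n/4$ of the $n$ nodes are inaccurate.

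Let $I$ list one accurate pure node of each community, and let $\Theta_I$ be the diagonal matrix of their degree parameters. Then $\bar X_I=\Theta_I(I_K+O(\alpha))$ and $D\Theta_I^{-1}=I_K+O(\alpha)$. So $N^I=I_K+O(\alpha)$ and $P^I=P+O(\alpha)$. This tuple is not discarded, and the accurate nodes show that its score is $O(\alpha)$.

The chosen tuple therefore has score $O(\alpha)$. At most $c_0n/4$ nodes fail the inequality in (b), so each community has an accurate pure node that satisfies it. This gives condition (i) of Lemma 2.4. For each $k$, one of the nodes in (c) is accurate, which gives (ii). The claim follows from (a), (5.1) and Lemma 2.4. ∎

### 5.6. Proof of Lemma 2.6

If $j\in H\setminus T$, then $\|\bar x_j\|\ge\|\hat x_j\|/2>2\theta_{\max}$, so $\|\bar x_j-x_j\|\ge\theta_j$. By (2.4) and (2.1), $\sum_{j\in H\setminus T}\theta_j^2\le C\alpha^2\|\theta\|^2$. Hence $X_{T_0}'X_{T_0}\succeq(c_0/2)\|\theta\|^2I$. Lemma 2.5 and the definition of $T$ give
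$$\|\hat X_{T_0}-X_{T_0}\|_F\le C\alpha\|\theta\|,\qquad\|\hat X_{T_1}\|_F^2\le16\vartheta^2|\mathcal B|\le C\delta\|\theta\|^2. \tag{5.2}$$
These bounds imply (2.6).

Let $\bar Z=X_{R_0}PN^{-1}$ and
$$W^0=A_{R_0T_0}-\bar Z\hat X_{T_0}'=(A-\Omega)_{R_0T_0}+X_{R_0}P(X_{T_0}-\bar X_{T_0})'.$$
Since $\|X_{R_0}\|\le C\sqrt\delta\,\|\theta\|$, (2.3) and (2.4) give $\|W^0\|\le\sigma+C\sqrt\delta\,\sigma\le2\sigma$. The matrix $W$ is $W^0$ times an orthogonal projection, so $\|W\|\le2\sigma$.

Let $Z^*$ have rows $(z_i^*)'$. Then
$$Z^*-\bar Z=W^0\hat X_{T_0}(\hat X_{T_0}'\hat X_{T_0})^{-1},$$
which has Frobenius norm at most $C\sigma/\|\theta\|$. By Lemma 2.5, the rows of $\bar Z$ satisfy $\hat P^{-1}\bar z_i=x_i+O(\alpha\theta_i)$. This proves (2.7).

At the point defining $\tilde{\mathbb E}^*$, the matrix $M$ is $W$ padded with zeros. So (1.5) holds and $M'M\preceq4\sigma^2I$. The first inequality in (1.6) follows from (5.2) and (2.6), as $\delta$ is small. The second holds because $\|z_i^*\|^2\le4n/(c_0\|\theta\|^2)\le n$, by (2.6) and (2.1). ∎

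### 5.7. Proof of Lemma 2.7

The form $(f,g)\mapsto\tilde{\mathbb E}[f'g]$ is positive semidefinite on vectors of polynomials of degree at most 3, so it obeys the Cauchy–Schwarz inequality. For $i\in R_0$, let
$$v_i=a_i(z_i-z_i^*),\qquad \Phi=\sum_{i\in R_0}\tilde{\mathbb E}\|v_i\|^2.$$
Since $a_i^2=a_i$, we may replace $a_iv_i$ by $v_i$ under $\tilde{\mathbb E}$. If $w_i>0$, then
$$w_i^2\|\hat z_i-z_i^*\|^2=\|\tilde{\mathbb E}[a_iv_i]\|^2\le w_i\,\tilde{\mathbb E}\|v_i\|^2.$$
It therefore suffices to bound $\Phi$.

For $i\in R_0$ and $j\in T_0$ we have $M_{ij}=(1-b_j)(a_iW_{ij}-v_i'\hat x_j)$. The constraint $M\hat X_T=0$ gives $\tilde{\mathbb E}\sum_{j\in T}M_{ij}\,v_i'\hat x_j=0$. Summing over $i\in R_0$ and using $W\hat X_{T_0}=0$, we get
$$\tilde{\mathbb E}\sum_{i\in R_0,\,j\in T_0}(1-b_j)(v_i'\hat x_j)^2=-\tilde{\mathbb E}\sum_{i\in R_0,\,j\in T_0}b_jW_{ij}\,v_i'\hat x_j+\tilde{\mathbb E}\sum_{i\in R_0,\,j\in T_1}M_{ij}\,v_i'\hat x_j. \tag{5.3}$$

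Consider the left side. The polynomials $b_j^2[\|v_i\|^2\|\hat x_j\|^2-(v_i'\hat x_j)^2]$ and $b_j^2\|v_i\|^2$ are sums of squares of degree at most 6. Using $b_j^2=b_j$, (1.6) and (2.6),
$$\tilde{\mathbb E}\sum_{i\in R_0,\,j\in T_0}b_j(v_i'\hat x_j)^2\le\sum_{i\in R_0}\tilde{\mathbb E}\Big[\|v_i\|^2\sum_{j\in T}b_j\|\hat x_j\|^2\Big]\le\frac{c_0}8\|\theta\|^2\Phi.$$
By (2.6), $\sum_{j\in T_0}(v_i'\hat x_j)^2-(c_0/4)\|\theta\|^2\|v_i\|^2$ is also a sum of squares. So the left side of (5.3) is at least $(c_0/8)\|\theta\|^2\Phi$.

Consider the right side. Let $f_k=(b_j\hat x_j(k))_{j\in T_0}$. Since $\|W\|\le2\sigma$, the polynomial $4\sigma^2\|f_k\|^2-\|Wf_k\|^2$ is a sum of squares. Also $\sum_k\tilde{\mathbb E}\|f_k\|^2\le16\vartheta^2\beta$. By Cauchy–Schwarz, the first term is at most
$$\Phi^{1/2}\Big(\sum_k\tilde{\mathbb E}\|Wf_k\|^2\Big)^{1/2}\le8\sigma\vartheta\sqrt{\beta\,\Phi}.$$
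Let $g_k=(\hat x_j(k)1\{j\in T_1\})_{j\in T}$, a constant vector. Since $\tilde{\mathbb E}[M'M]\preceq4\sigma^2I$, the second term is at most
$$\Phi^{1/2}\Big(\sum_k\tilde{\mathbb E}\|Mg_k\|^2\Big)^{1/2}\le8\sigma\vartheta\sqrt{|\mathcal B|\,\Phi}.$$
Combining the three bounds gives $\Phi\le C\sigma^2\vartheta^2(\beta+|\mathcal B|)/\|\theta\|^4$. ∎

### 5.8. Proof of Lemma 2.8

By Lemma 2.6, $(1-t)\tilde{\mathbb E}+t\tilde{\mathbb E}^*$ is feasible for $0\le t\le1$. The derivative of (1.7) at $t=0$ is therefore nonpositive:
$$\sum_{i\in R}\frac{1\{i\in R_0\}-w_i}{w_i+1/n}-(|T_1|-\beta)\le0.$$
The claim follows from $w_i/(w_i+1/n)\le1$ and $|T_1|\le|\mathcal B|$. ∎
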